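# Noise Tolerance and the Limits of Efficient Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Kanade (2012) showed that, over a fixed distribution, polynomial statistical query (SQ) complexity yields polynomial-size circuits for weak learning, while strong learning can be NP-hard. We determine how far the first statement extends, in terms of noise and in terms of query tolerance. Throughout, the distribution is fixed, concepts have polynomial-size circuits, and efficient learners are non-uniform.

If polynomially many queries weakly learn a class under adversarial label noise of rate $\eta$, then a polynomial-size SQ learner has excess error at most $1/2-\eta+o(1)$. For every $0<\eta<1/2$ we construct a class for which this is optimal, even on noiseless data. In particular, agnostic SQ learning has no purely computational barrier, while every approximation factor above 1 has one.

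For classes strongly learnable with $q$ queries of tolerance $\tau$, we find a sharp threshold at correlation $\tau$. For fixed $\delta>0$, polynomial size suffices for correlation $(1-\delta)\tau$. The worst-case size needed for correlation $\gamma\ge(1+\delta)\tau$ is $q^{\Theta(K)}$, where $K=(\gamma/\tau)^2\log(1/\gamma)$, provided that $\gamma$ is small and $K\le\sqrt q$.

The lower bounds are unconditional for non-explicit classes. They hold for classes in $\mathsf P$ given one-way permutations, which must be exponentially hard for the last result.

**Keywords:** statistical queries, agnostic learning, computational lower bounds

## 1. Introduction

A learner in the statistical query model (Kearns, 1998) sees its data only through approximate expectations. It can fail because it needs too many queries, or because it cannot work out which queries to ask. Most SQ lower bounds concern the first obstacle. This paper asks when the second can occur.

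**Query complexity and computation:** Feldman and Kanade (2012) gave two answers for a fixed distribution. Their Theorem 1, based on Blum et al. (1994), converts any weak learner with polynomial query complexity into a polynomial-size circuit. Their Theorems 2 and 3 give a class of polynomial query complexity for which error noticeably below $1/4$ is NP-hard to reach. These results leave open how much accuracy can always be obtained efficiently, and which property of the unbounded learner governs it.

**Agnostic learning:** An agnostic learner (Kearns et al., 1994) must compete with the best concept on arbitrary labels. Feldman (2012) characterized its query complexity over a fixed distribution through families of approximating functions. That characterization does not bound the cost of evaluating the functions.

Efficient algorithms that match the query complexity are known when the problem has enough symmetry. In these cases the $L_1$ polynomial regression algorithm of Kalai et al. (2008) is essentially optimal. This was shown for the Boolean cube by Dachman-Soled et al. (2015), for Gaussian inputs by Diakonikolas et al. (2021), and in a smoothed model by Diakonikolas and Kane (2026). Each result needs closure properties of the class. We know of no earlier result for arbitrary classes and distributions.

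### 1.1. Overview of Our Results

A hypothesis has *correlation* $\gamma$ if its error is $(1-\gamma)/2$. We write $\mathrm{opt}$ for the error of the best concept, and set
$$K=(\gamma/\tau)^2\log(1/\gamma).$$

**Lower bounds:** For each $0<\eta<1/2$, Theorems 2 and 3 give a class that polynomially many queries learn to error $\mathrm{opt}+\epsilon$ whenever $\mathrm{opt}\le\eta$. Efficient SQ learners cannot reach error noticeably below $1/2-\eta$ on this class, even without noise.

Theorems 4 and 5 give a class that $q$ non-adaptive queries of tolerance $\tau$ learn exactly. Reaching a small correlation $\gamma\ge(1+\delta)\tau$ takes size $q^{\Omega(K)}$, as long as $K\le\sqrt q$. For example, with $q=n$ and $\tau=1/n$, correlation $1.01\tau$ already takes size $n^{\Omega(\log n)}$.

Both constructions hide a hard-to-compute string in a parity, as Feldman and Kanade do. The new work is in encoding the information that determines this string on as little of the domain as possible. Section 4.1 lists the assumptions under which the classes can be made explicit.

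**Upper bounds:** Both lower bounds are tight. Theorem 8 converts any weak learner that tolerates noise rate $\eta$ into a circuit with error $\mathrm{opt}+1/2-\eta+\epsilon$, at polynomial cost. For inverse-polynomial $\eta$ this recovers Theorem 1 of Feldman and Kanade.

As $\eta$ approaches $1/2$, Theorem 8 shows that polynomial query complexity implies polynomial circuit size for agnostic learning. So any superpolynomial circuit lower bound for agnostically learning a class of small circuits over a fixed distribution implies an information-theoretic SQ lower bound.

The main step is Lemma 7, which replaces arbitrary features by efficiently computable ones. A point's new features are obtained by fitting the values that a sample of concepts take at that point. Theorem 10 uses the same lemma to reach correlation $\gamma$ with size $q^{O(K)}$, up to a polynomial in the concept size.

**Organization:** Sections 2 and 3 contain notation and definitions. Section 4 presents the lower bounds, with proofs in Appendix A. Section 5 proves the upper bounds.

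## 2. Notation and Preliminaries

### 2.1. Notation

Let $D$ be a distribution on $X=\{0,1\}^n$, and put $\langle f,g\rangle=\mathbb E_D[fg]$. A class $C$ is a set of functions $X\to\{-1,1\}$, each computed by a circuit of size at most $s$, where $s\ge n$. Thus $\log|C|=O(s\log s)$. Circuit size includes input and output wires.

We write $\mathrm{clip}(t)$ for the point of $[-1,1]$ nearest to $t$, and $t_+=\max(t,0)$. The symbol $\log$ denotes the binary logarithm.

### 2.2. Standard Tools

Let $\chi_y(x)=(-1)^{y\cdot x}$. We use three facts.

*Large Fourier coefficients* (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). Given a circuit for $g:\{0,1\}^n\to[-1,1]$, one can compute a list containing every $y$ with $|\mathbb E[g\chi_y]|\ge\theta$ under the uniform distribution. With failure probability $\rho$, the time is polynomial in the circuit size, $1/\theta$ and $\log(1/\rho)$.

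*Nearly orthogonal codes* (Alon et al., 1992). There is an efficiently computable map $E:\{0,1\}^k\to\{-1,1\}^M$, with $M=\mathrm{poly}(k/\theta)$ a power of two, such that $|E(z)\cdot E(z')|\le\theta M$ whenever $z\ne z'$.

*Rounding.* Let $h:X\to[-1,1]$, and divide $[-1,1]$ into $J$ equal intervals. The average of $\mathrm{sign}(h-t)$ over their midpoints $t$ is pointwise within $1/J$ of $h$. So for any $\psi:X\to[-1,1]$, one of these $J$ Boolean functions has inner product at least $\langle h,\psi\rangle-1/J$ with $\psi$.

## 3. Statistical Query Learning Models

An example is a pair $(x,b)$ with $x\sim D$ and $b\in\{-1,1\}$. Its distribution is specified by the *label function* $\psi(x)=\mathbb E[b\mid x]$. Define
$$\mathrm{err}_\psi(h)=\frac{1-\langle h,\psi\rangle}{2},\qquad \mathrm{opt}(\psi)=\min_{f\in C}\mathrm{err}_\psi(f).$$

**Noise:** The label function is *noiseless* if $\psi\in C$. It has *noise rate at most $\eta$* if $\mathrm{opt}(\psi)\le\eta$. It has *Massart noise of average rate at most $\eta$* if some $f\in C$ satisfies $\mathrm{err}_\psi(f)\le\eta$ and also $f\psi\ge0$ everywhere.

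**Queries:** A query is a function $\phi:X\times\{-1,1\}\to[-1,1]$. An answer with tolerance $\tau$ is any number within $\tau$ of $\mathbb E[\phi(x,b)]$. Write $\phi(x,b)=g_0(x)+b\,g(x)$, and call $g:X\to[-1,1]$ the *correlational part*. The expectation equals $\mathbb E[g_0]+\langle g,\psi\rangle$, and its first term depends only on $D$.

**Definition 1.** A *$(q,\tau)$-learner* makes at most $q$ queries of tolerance $\tau$ and outputs a Boolean hypothesis. It may depend on $C$ and $D$, and it has no computational restrictions. We assume $q\ge2$.

**Definition 2.** A *learner of size $S$* is a circuit of size at most $S$ with access to the SQ oracle. It specifies its queries and its Boolean hypothesis as circuits, and uses tolerance at least $1/S$. It too may depend on $C$ and $D$.

Both kinds of learner may be adaptive and may use finitely many random bits. Their guarantees must hold with probability at least $2/3$ against every valid oracle.

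## 4. Computational Lower Bounds

In this section $D$ is uniform.

### 4.1. Hiding a String

**Definition 3.** A function $\sigma:\{0,1\}^k\to\{0,1\}^k$ is *$T$-hard* if no circuit of size at most $T$ outputs, on every input $z$, a list containing $\sigma(z)$.

There are three useful choices of $\sigma$.

1. For large $k$, a $2^{k/2}$-hard function exists unconditionally. There are $2^{O(k2^{k/2})}$ circuits of that size, and each succeeds on a random $\sigma$ with probability at most $2^{-2^k}$.
2. If inverting a polynomial-time permutation requires size $T$, then its inverse is $T/\mathrm{poly}(k)$-hard, because list entries can be checked. With this choice and efficiently computable parameters, our classes are in $\mathsf P$: their descriptions $(z,\sigma(z))$ can be recognized in polynomial time.
3. Feldman and Kanade map a formula to its first satisfying assignment. This function has no polynomial-size listing circuits unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

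Suppose that we have a function $a_z(x)\in\{-1,0,1\}$ for each $z\in\{0,1\}^k$. Using $k+1$ new input bits $x'$, define
$$f_z(x,x')=\begin{cases}a_z(x)&\text{if }a_z(x)\ne0,\\ \chi_{(1,\sigma(z))}(x')&\text{otherwise.}\end{cases}\tag{1}$$
The parity has mean zero. Hence $\langle g,f_z\rangle=\langle g,a_z\rangle$ whenever $g$ depends only on $x$.

The next lemma is a quantitative form of the reduction in Theorem 3 of Feldman and Kanade.

**Lemma 1.** *Suppose that $(z,x)\mapsto a_z(x)$ has a circuit of size $t$, that $\Pr[a_z\ne0]\le\mu$ for every $z$, and that $\sigma$ is $T$-hard. If a learner of size $S$ achieves correlation $\mu+\beta$ on every $f_z$, where $\beta>0$, then $T\le\mathrm{poly}(S,t,1/\beta)$.*

### 4.2. Classes That Tolerate Noise

Fix $0<\eta<1/2$ and $0<\beta\le1-2\eta$. Choose a dyadic number $\mu\in[2\eta+\beta/2,\,2\eta+\beta]$ with $O(\log(2/\beta))$ bits. Let $E$ be the code of Section 2.2 with $\theta=\beta^2/32$.

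Read $x$ as a uniform index $i\in[M]$, together with independent bits that define an event $R$ of probability $\mu$. Put $a_z(x)=E(z)_i$ on $R$ and $a_z(x)=0$ elsewhere. Let $C_{\rm noise}$ be the resulting class (1).

Randomizing all labels on $R$ costs noise rate $\mu/2$. Noise of rate $\eta$ therefore leaves some correlation with the codeword, and this confines $z$ to a short list.

**Theorem 2.** *For every $\epsilon>0$, the class $C_{\rm noise}$ has a $(q,\tau)$-learner with $q,1/\tau\le\mathrm{poly}(k,1/\beta,1/\epsilon)$. Its error is at most $\mathrm{opt}(\psi)+\epsilon$ when $\mathrm{opt}(\psi)\le\eta$, and at most $1/2+\epsilon$ otherwise.*

**Theorem 3.** *Let $\sigma$ be $T$-hard. If a learner of size $S$ learns $C_{\rm noise}$ without noise to error $1/2-\eta-\beta$, then $T\le\mathrm{poly}(S,k,1/\beta)$.*

With the first choice of $\sigma$ and inverse-polynomial $\beta$, this gives $S=2^{\Omega(k)}$.

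The learner in Theorem 2 has error at most $\alpha\cdot\mathrm{opt}+\epsilon$ on all label functions, where $\alpha=1/(2\eta)$. So for every constant $\alpha>1$, agnostic learning with approximation factor $\alpha$ can have polynomial query complexity and still require superpolynomial size.

### 4.3. Correlation Beyond the Tolerance

Fix $\delta\in(0,1]$. Let $\gamma\ge(1+\delta)\tau$ and $K\le\sqrt q$. We take $q$ sufficiently large and $\gamma$ sufficiently small. These thresholds and the constants in this subsection may depend on $\delta$ and on the hardness exponent in Theorem 5.

Here $a_z$ is the indicator of a set of measure slightly below $\gamma$, and the location of this set encodes $z$. The input $x$ defines independent variables $\xi_1,\dots,\xi_q\in\{-1,1\}$ with $\Pr[\xi_i=1]=p$.

Form $N$ disjoint blocks of $2^j$ variables, where $j=\lfloor\log(q/N)\rfloor$. A string $z$ of length $k=Nj$ selects one variable from each block. We choose $p$, $N$ and an event $B_z$ as follows.

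- **If $\gamma/\tau\le8$:** let $p$ be the power of two in $(\delta/16,\delta/8]$, and let $N=\lfloor\log(1/\gamma)/\log(1/p)\rfloor$. The event $B_z$ says that every selected variable equals 1.
- **If $\gamma/\tau>8$:** let $p=1/2$, let $r$ be the largest odd integer at most $(\gamma/\tau)^2/32$, and let $N=r\lfloor\log(1/\gamma)\rfloor$. Divide the selected variables into groups of size $r$. The event $B_z$ says that every group has majority 1.

In both cases $\Pr[B_z]$ is independent of $z$ and lies in $[\gamma,\gamma/p]$. Using $O(\log(2/\delta))$ further bits, choose an independent event $R$ such that
$$\frac{\gamma}{1+\delta/2}\le\mu:=\Pr[R\cap B_z]\le\frac{\gamma}{1+\delta/4}.\tag{2}$$
Put $a_z=\mathbf 1_{R\cap B_z}$, and let $C_{\rm tol}$ be the resulting class (1). The second case is modelled on the familiar tight examples for the level-one inequality (Talagrand, 1996).

**Theorem 4.** *The concepts of $C_{\rm tol}$ have $O(q)$ input bits and circuits of size $\mathrm{poly}(q)$, and $k=\Theta(K\log q)$. The class is learned exactly by $q$ non-adaptive queries of tolerance $\tau$.*

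**Theorem 5.** *If $\sigma$ is $2^{\Omega(k)}$-hard, then every learner that achieves correlation $\gamma$ on $C_{\rm tol}$ without noise has size $q^{\Omega(K)}$.*

## 5. Computational Upper Bounds

Now $C$ and $D$ are arbitrary. We treat general noise and Massart noise together. Let $I=[-1,1]$ in the first case and $I=[0,1]$ in the second, and define
$$\ell(u)=\max_{v\in I}\,v(1-u).$$
Thus $\ell(u)$ is $|1-u|$ or $(1-u)_+$. Both functions are convex and 1-Lipschitz.

### 5.1. Learning with Noise

We first extract features from the unbounded learner. This step is a duality argument of the kind used by Dachman-Soled et al. (2015). Its Massart version parallels the hard-core lemmas of Impagliazzo (1995) and Holenstein (2005).

**Lemma 6.** *Let $0\le\eta<1/2$. Suppose that a $(q,\tau)$-learner achieves correlation at least $\tau$ on every label function of the chosen noise type with rate at most $\eta$. Put $B=\lceil3(q+1)/(2\tau)\rceil$. For every $\epsilon>0$ there are a map $G:X\to[-1,1]^d$ and rational vectors $w_f$ with $\|w_f\|_1\le B$ such that*
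$$\mathbb E\,\ell\big(f(x)\,w_f\cdot G(x)\big)\le1-2\eta+\epsilon\qquad\text{for all }f\in C.$$
*The dimension $d$ and the bit lengths of the $w_f$ are $\mathrm{poly}(s,B,1/\epsilon)$.*

**Proof.** Run the learner with the exact answers for $\psi=0$, padding the run to $q$ queries. Let $g$ be chosen uniformly from the $q$ correlational parts and the final hypothesis.

Fix a label function $\psi$ covered by the learner's guarantee. Consider the oracle for $\psi$ that gives the answer for the zero label function whenever that answer is valid. If this oracle ever gives another answer, the first such query has correlation more than $\tau$ with $\psi$ in absolute value. Otherwise the two runs coincide, and a successful hypothesis has correlation at least $\tau$. Therefore
$$\mathbb E_g|\langle g,\psi\rangle|\ge\frac{2\tau}{3(q+1)}\ge\frac1B.\tag{3}$$

For coefficients $\alpha(g)\in[-1,1]$, let $p_\alpha=B\,\mathbb E_g[\alpha(g)g]$. For each $f\in C$, the minimax theorem gives
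$$\min_\alpha\mathbb E\,\ell(fp_\alpha)=\min_\alpha\max_{v:X\to I}\big(\mathbb E v-\langle p_\alpha,vf\rangle\big)=\max_{v:X\to I}\big(\mathbb E v-B\,\mathbb E_g|\langle g,vf\rangle|\big).$$
If $\mathbb Ev\ge1-2\eta$, then $\psi=vf$ is covered by the guarantee, and (3) makes the last expression nonpositive. For every other $v$ it is below $1-2\eta$. So some $\alpha_f$ has loss at most $1-2\eta$.

Draw $d=O(B^2(n+\log|C|)/\epsilon^2)$ independent copies $g_1,\dots,g_d$ of $g$. Set $G=(g_1,\dots,g_d)$ and $(w_f)_i=B\alpha_f(g_i)/d$. By Hoeffding's inequality and a union bound, some draw satisfies $|w_f\cdot G(x)-p_{\alpha_f}(x)|\le\epsilon/2$ for all $f$ and $x$. Finally, round each weight toward zero with precision $\epsilon/(2d)$. ∎

The map $G$ comes from an unbounded learner and may have exponential circuit complexity. The next lemma replaces $G$ while keeping the weights.

**Lemma 7.** *For each $f\in C$ let $w_f\in\mathbb Q^d$ have bit length at most $b$ and satisfy $\|w_f\|_1\le B$, where $B\ge1$. For $\Phi:X\to[-1,1]^d$ define*
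$$L_f(\Phi)=\mathbb E\,\ell\big(f(x)\,w_f\cdot\Phi(x)\big).$$
*For every $G:X\to[-1,1]^d$ and $\epsilon>0$, some $\Phi$ with a circuit of size $\mathrm{poly}(s,d,b,B,1/\epsilon)$ satisfies $L_f(\Phi)\le L_f(G)+\epsilon$ for all $f\in C$.*

**Proof.** For a tuple $F=(f_1,\dots,f_m)\in C^m$, let $\Phi_F(x)$ be a minimizer of
$$\frac1m\sum_{i=1}^m\ell\big(f_i(x)\,w_{f_i}\cdot u\big)\qquad\text{over }u\in[-1,1]^d.\tag{4}$$
This is a linear program, which we solve with a fixed polynomial-time algorithm. After hardwiring the $f_i$ and their weights, $\Phi_F$ has a circuit of size $\mathrm{poly}(s,d,b,m)$.

Let $\pi$ be any distribution on $C$, and draw $F$ from $\pi^m$. Each summand of (4) lies in $[0,B+1]$ and is $B$-Lipschitz in $u$ for the maximum norm. Apply Hoeffding's inequality, with a union bound over $X$ and an $\epsilon/(16B)$-net of the cube. For some $m=\mathrm{poly}(n,d,B,1/\epsilon)$, independent of $\pi$, this yields a tuple for which (4) is within $\epsilon/4$ of
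$$\mathbb E_{f\sim\pi}\,\ell\big(f(x)\,w_f\cdot u\big)$$
for all $x$ and $u$. The vector $G(x)$ is feasible in (4). Comparing it with the minimizer and averaging over $x$ gives
$$\mathbb E_{f\sim\pi}\big[L_f(\Phi_F)-L_f(G)\big]\le\epsilon/2.$$

Such a tuple exists for every $\pi$. By the minimax theorem, some distribution on tuples satisfies $\mathbb E_F[L_f(\Phi_F)]\le L_f(G)+\epsilon/2$ for every $f\in C$.

We sparsify this distribution as in Lipton and Young (1994). By Hoeffding's inequality, there are $r=O(B^2\log(2|C|)/\epsilon^2)$ tuples $F_1,\dots,F_r$ with
$$\frac1r\sum_{i=1}^rL_f(\Phi_{F_i})\le L_f(G)+\epsilon\qquad\text{for all }f\in C.$$
Each $L_f$ is convex, so $\Phi=\frac1r\sum_i\Phi_{F_i}$ has the required property. ∎

**Theorem 8.** *Let $0\le\eta<1/2$. Suppose that a $(q,\tau)$-learner achieves correlation at least $\tau$ whenever the noise rate is at most $\eta$. Then for every $\epsilon>0$, some learner of size $\mathrm{poly}(s,q,1/\tau,1/\epsilon)$ has error at most*
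$$\mathrm{opt}(\psi)+\tfrac12-\eta+\epsilon$$
*on every label function $\psi$. If the assumption holds only for Massart noise of average rate at most $\eta$, the conclusion still holds for noiseless $\psi$.*

**Proof.** Lemmas 6 and 7 give a polynomial-size $\Phi$ with $L_f(\Phi)\le1-2\eta+2\epsilon$ for all $f\in C$. We now use regression, following Kalai et al. (2008). The learner minimizes
$$Q(w)=\mathbb E_{(x,b)}\,\ell\big(b\,w\cdot\Phi(x)\big)\qquad\text{over }w\in[-B,B]^d.$$

For general noise, $\ell(bp)=|b-p|$ and $\mathbb E|b-f(x)|=2\,\mathrm{err}_\psi(f)$. Applying the triangle inequality to a best concept gives
$$\min Q\le2\,\mathrm{opt}(\psi)+1-2\eta+2\epsilon.$$
In the Massart case the same bound holds for $\psi=f$, because $Q(w_f)=L_f(\Phi)$.

Each coordinate of a subgradient of $Q$ is the expectation of a polynomial-size query. Estimating these with tolerance $\epsilon/(Bd)$ changes the inner product with any difference of feasible points by at most $2\epsilon$. The feasible set has diameter $2B\sqrt d$, and the estimated subgradients have norm $O(\sqrt d)$. So $O(B^2d^2/\epsilon^2)$ steps of projected subgradient descent find $w$ with $Q(w)\le\min Q+O(\epsilon)$ (see Feldman et al., 2021).

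Let $h=\mathrm{clip}(w\cdot\Phi)$. For both losses, $1-b\,\mathrm{clip}(p)\le\ell(bp)$. Hence $\mathrm{err}_\psi(h)\le Q(w)/2$. The learner queries the correlations of $\lceil1/\epsilon\rceil$ roundings of $h$ with tolerance $\epsilon$ and outputs the best one. This loses a further $O(\epsilon)$, and rescaling $\epsilon$ completes the proof. ∎

**Corollary 9.**

*(a) If a $(q,\tau)$-learner has error at most $\mathrm{opt}+\epsilon_0$ on all label functions, then some learner of size $\mathrm{poly}(s,q,1/\tau,1/\epsilon)$ has error at most $\mathrm{opt}+\epsilon_0+\epsilon$ on all label functions.*

*(b) If a $(q,\tau)$-learner achieves correlation $\tau$ without noise, then for every $\delta\in(0,1)$ some learner of size $\mathrm{poly}(s,q,1/\tau,1/\delta)$ achieves correlation $(1-\delta)\tau$ without noise.*

**Proof.** For (a), put $\eta=1/2-\epsilon_0-\epsilon/2$. If $\eta<0$, one query choosing between the constant hypotheses suffices. Otherwise the learner has correlation at least $\epsilon$ at noise rate $\eta$. Apply Theorem 8 with tolerance $\min(\tau,\epsilon)$ and accuracy $\epsilon/2$.

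For (b), put $\eta=(1-\delta/2)\tau/2$. If $\mathrm{err}_\psi(f)\le\eta$, then $\mathbb E|\psi-f|\le(1-\delta/2)\tau$. Answers for $\psi$ with tolerance $\delta\tau/2$ are therefore valid answers for $f$ with tolerance $\tau$. The resulting hypothesis has correlation at least $\delta\tau/2$ with $\psi$. Apply Theorem 8 with accuracy $\delta\tau/4$. ∎

### 5.2. Trading Size for Correlation

**Theorem 10.** *Suppose that a $(q,\tau)$-learner learns $C$ without noise to error $1/4$. For every $\tau\le\gamma\le1/4$, some learner of size $q^{O(K)}\mathrm{poly}(s)$ achieves correlation $\gamma$ without noise.*

**Proof.** We predict the oracle's answers by multiplicative weights, as in Hardt and Rothblum (2010) and Feldman (2017). Scaling the predictions to the desired correlation lets us stop after $O(K)$ mistakes. Set
$$\lambda=2\gamma,\qquad\kappa=\tau/\lambda,\qquad m=\lceil2\kappa^{-2}\ln(2e/\lambda)\rceil=O(K).$$

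*The simulation.* Fix $f\in C$. Maintain a function $H:X\to\mathbb R$, initially zero, and the distribution $P(x,b)\propto D(x)e^{bH(x)}$ on $X\times\{-1,1\}$. For a query with correlational part $g$, predict that $\langle g,f\rangle$ equals $\lambda\,\mathbb E_P[b\,g(x)]$.

If the prediction is within $\tau$, use it to answer the query. Otherwise choose $g'\in\{g,-g\}$ with
$$\lambda\,\mathbb E_P[b\,g'(x)]<\langle g',f\rangle-\tau,\tag{5}$$
add $\kappa g'$ to $H$, and try the same query again. Stop when the learner finishes or when $m$ updates have occurred.

*Many updates yield a hypothesis.* Let $Z=\mathbb E_D[\cosh H]$. By Hoeffding's lemma and (5), an update increases $\ln Z$ by at most
$$\kappa\,\mathbb E_P[b\,g']+\kappa^2/2\le\kappa\langle g',f\rangle/\lambda-\kappa^2/2.$$
After $m$ updates, therefore,
$$\langle H,f\rangle\ge\lambda(\ln Z+m\kappa^2/2)\ge\lambda(\theta+1),\qquad\text{where }\theta=\ln(2Z/\lambda)>0.$$
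We also have $\mathbb E(|H|-\theta)_+\le\mathbb E\,e^{|H|-\theta}\le2Ze^{-\theta}=\lambda$. So $h=\mathrm{clip}(H/\theta)$ satisfies
$$\theta\langle h,f\rangle\ge\langle H,f\rangle-\lambda\ge\lambda\theta.$$

*Counting outcomes.* Every answer in the simulation is valid, and a successful output of the learner has correlation at least $1/2\ge\lambda$. So with probability at least $2/3$ over the learner's coins, the simulation produces $h:X\to[-1,1]$ with $\langle h,f\rangle\ge\lambda$. Some set of $O(\log(2|C|))$ coin strings therefore contains a successful one for every $f$.

Given the coins, $h$ is determined by the query number and sign of each update. This gives a list of $O(\log(2|C|))(2q+1)^m$ functions such that every concept has correlation at least $2\gamma$ with one of them.

*Making the list efficient.* For each listed $h$, apply Lemma 7 to $\{f\in C:\langle h,f\rangle\ge2\gamma\}$, with $d=1$, $w_f=1$ and $G=h$. Here $L_f(\Phi)=1-\langle\Phi,f\rangle$. We obtain a circuit of size $\mathrm{poly}(s,1/\gamma)$ with correlation at least $7\gamma/4$ with each of these concepts.

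The learner queries all $\lceil4/\gamma\rceil$ roundings of all these circuits with tolerance $\gamma/4$ and outputs the best one. Its correlation is at least $\gamma$. The size bound follows because $1/\gamma\le2^K$. ∎

**Remark 11.** Corollary 9(a) needs a fixed distribution. The class $C_2$ of Feldman and Kanade is agnostically learnable over all distributions with polynomially many queries. One finds the prefixes of mass at least $\epsilon$ bit by bit, and tests their concepts and the constant function. Every other concept is $\epsilon$-close to that constant. The reduction in their Theorem 5 nevertheless excludes a polynomial-size distribution-independent learner unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

**Remark 12.** Theorems 5 and 10 match for each fixed $\delta>0$. We do not determine how the constant in the exponent behaves as $\delta\to0$.

## Appendix A. Omitted Proofs

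### A.1. Hiding a String

**Proof of Lemma 1.** For any function $g$,
$$\langle g,f_z-a_z\rangle=\mathbb E\big[g(x,x')\,\mathbf 1_{a_z(x)=0}\,\chi_{(1,\sigma(z))}(x')\big].\tag{6}$$
This is a Fourier coefficient of $g\,\mathbf 1_{a_z=0}$, and its index determines $\sigma(z)$.

Given $z$, we can sample examples with label function $a_z$. Run the learner, answering each query by an estimate within $1/(2S)$ of its expectation under $a_z$. Let $g$ range over the correlational parts of the queries and the final hypothesis. For each such $g$, list the Fourier coefficients of $g\,\mathbf 1_{a_z=0}$ of magnitude at least $\min(\beta,1/(2S))$, and output the corresponding candidates for $\sigma(z)$.

This takes size $\mathrm{poly}(S,t,1/\beta)$. We choose the parameters so that all estimates and lists are correct with probability at least $5/6$.

For the analysis, couple this run with one against a valid oracle for $f_z$. That oracle returns our estimate when it is valid and the exact value otherwise. With probability at least $1/2$, the coupled run succeeds and all our estimates and lists are correct. On this event there are two cases.

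- The runs differ. Then the first query with different answers has $|\langle g,f_z-a_z\rangle|>1/(2S)$.
- The runs agree. Then the hypothesis has $\langle h,f_z-a_z\rangle\ge\beta$, because $\langle h,a_z\rangle\le\mu$.

In either case, (6) shows that $\sigma(z)$ is listed.

Repeat the procedure $k+1$ times and merge the lists. The failure probability for each $z$ is at most $2^{-k-1}$, so some fixed choice of random bits works for all $z$. ∎

### A.2. Classes That Tolerate Noise

**Proof of Theorem 2.** Partition $R$ into $M$ cells according to the index $i$. Query the correlation of each cell's indicator with the label, using tolerance $\beta/(8M)$. The answers give an estimate of every $\langle a_z,\psi\rangle$ within $\beta/8$. Let $\Lambda$ be the set of strings $z$ whose estimate is at least $3\beta/8$.

Each $z\in\Lambda$ has $\langle a_z,\psi\rangle\ge\beta/4$. By Cauchy–Schwarz and the choice of code,
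$$\frac{|\Lambda|^2\beta^2}{16}\le\Big\|\sum_{z\in\Lambda}a_z\Big\|_2^2\le|\Lambda|+\frac{|\Lambda|^2\beta^2}{32}.$$
Hence $|\Lambda|\le32/\beta^2$.

Suppose that $\mathrm{err}_\psi(f_z)\le\eta$. Since $1-f_z\psi\ge0$ everywhere,
$$\langle a_z,\psi\rangle=\mu-\mathbb E\big[\mathbf 1_R(1-f_z\psi)\big]\ge\mu-2\eta\ge\beta/2.$$
So $z\in\Lambda$.

The learner computes $f_z$ for every $z\in\Lambda$. It queries the correlations of these functions and of both constants with tolerance $\epsilon$, and outputs the best one. Its error is within $\epsilon$ of that of the best candidate. The candidates include an optimal concept when $\mathrm{opt}(\psi)\le\eta$, and they always include a constant with error at most $1/2$. ∎

**Proof of Theorem 3.** Error $1/2-\eta-\beta$ means correlation $2\eta+2\beta\ge\mu+\beta$. Apply Lemma 1 with $t=\mathrm{poly}(k,1/\beta)$. ∎

### A.3. Correlation Beyond the Tolerance

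**Proof of Theorem 4.** In both cases of the construction, $N=\Theta(K)$ and $N\le K\le\sqrt q$. Therefore $k=\Theta(K\log q)$ and $k=O(q)$. Each $\xi_i$ uses $\log(1/p)=O(1)$ input bits, which gives the bounds on input length and circuit size.

Query $\langle\xi_i,f_z\rangle$ for every $i\in[q]$. This value is $\mu(2p-1)$ if $\xi_i$ is not selected, and $\mu\,\mathbb E[\xi_i\mid B_z]$ if it is. We show that these two values differ by more than $2\tau$.

If $\gamma/\tau\le8$, then (2) gives $\mu\ge(1+\delta/3)\tau$. The difference is
$$2\mu(1-p)\ge2\tau(1+\delta/3)(1-\delta/8)>2\tau.$$

If $\gamma/\tau>8$, the unselected value is zero. A selected variable has
$$\mathbb E[\xi_i\mid B_z]=\binom{r-1}{(r-1)/2}2^{-(r-1)}\ge\frac1{\sqrt{2r}}\ge\frac{4\tau}{\gamma}.$$
Since $\mu\ge2\gamma/3$, the difference is at least $8\tau/3$.

The answers therefore identify all selected variables. These determine $z$, and hence $f_z$. ∎

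**Proof of Theorem 5.** By (2), $\gamma-\mu\ge\delta\gamma/5$. Lemma 1 and Theorem 4 give positive constants $c$ and $c'$ such that every successful learner of size $S$ satisfies
$$q^{cK}\le(Sq/\gamma)^{c'}.$$
Since $1/\gamma\le2^K$, it follows that
$$\log S\ge(c/c')K\log q-\log q-K.$$
The quantities $\log q$ and $K\ge\log(1/\gamma)$ are both sufficiently large, so the right side is $\Omega(K\log q)$. ∎
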